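\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Fp}{\mathop{\mathbf{F_P}}}
\newcommand{\F}{\mathop{\mathbf{F}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}}\nolimits}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\sched}{\mathit{sched}}
\newcommand{\reach}{\mathit{reach}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\penv}{p_{\mathit{env}}}
\newcommand{\arch}{\mathcal{A}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\spec}{\langle\varphi,\psi\rangle}

\title{A Short Route to Finite-State\\ Distributed PROMPT-LTL Synthesis}
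\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobs, Tentrup, and Zimmermann proved two theorems on realizing PROMPT-LTL
specifications by finite-state distributed systems: the synchronous problem
reduces to its LTL counterpart, and the asynchronous assume-guarantee problem
is semi-decidable by bounded synthesis. We give short proofs of both.

The main simplification concerns the asynchronous case. For systems with at
most $b$ states, the requirement that every bound on the assumption be matched
by some bound on the guarantee can be tested on one explicit pair of bounds,
which depends only on $b$ and the specification. This turns the specification
into an LTL formula, to which bounded synthesis applies unchanged.
\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL) can demand that each request is answered, but not
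that some unspecified number of steps suffices for all answers. Parametric
LTL~\cite{AELP} and its fragment PROMPT-LTL~\cite{KPV} close this gap. The
latter has a prompt-eventually operator $\Fp$, whose waiting time is limited by
a bound common to all executions.

Distributed synthesis asks for several processes, each with a partial view of
the system, that together meet a specification. Already for LTL this is
undecidable in general~\cite{PR}. The decidable synchronous architectures are
described by the information fork criterion~\cite{FS05}, and for the others,
bounded synthesis~\cite{FS13} searches for implementations of increasing size.

Jacobs, Tentrup, and Zimmermann~\cite{JTZ} extended both results to PROMPT-LTL
and finite-state implementations. Their Theorem~1 reduces the synchronous
problem to LTL. Their Theorem~2, which takes most of the technical work, treats
asynchronous systems. There, a specification consists of an
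assumption~$\varphi$ and a guarantee~$\psi$, and every bound~$k$ for $\varphi$
must be matched by a bound~$l$ for $\psi$. To handle this alternation, they
import a characterization of violations by \emph{pumpable} paths~\cite{KPV},
construct an automaton that recognizes such paths by storing and comparing
states of the implementation, and adapt bounded synthesis to automata that read
those states.

\textbf{Our Contributions.}
We prove both theorems in full. In the asynchronous case, the three steps just
listed are replaced by one pigeonhole argument (Lemma~\ref{lem:rescale}). It
shows that, for systems with at most $b$ states, it suffices to test
\[
  k=4n \qquad\text{and}\qquad l=16n^2 ,
\]
where $n$ is $b$ times the size of a B\"uchi automaton computed from the
specification. With both bounds fixed, the specification is an LTL implication
over the original propositions. Pumpable paths thus need not be defined or
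recognized, and bounded synthesis needs no modification.

In the synchronous case, the known proof is already short and our gain is
modest. We observe that any process can emit the auxiliary proposition of the
reduction. The communication graph then stays the same, so no lemma on the
information forks of an enlarged architecture is needed.

The only external result behind our theorems is the translation of LTL into
B\"uchi automata. Corollary~\ref{cor:sync} also uses the information fork
criterion for LTL.

\textbf{Related Work.}
The closest works are~\cite{JTZ} and its extended version~\cite{JTZext}, which
follows the same route. Several of our ingredients are due to Kupferman,
Piterman, and Vardi~\cite{KPV}: Lemma~\ref{lem:color}, the argument for
Theorem~\ref{thm:sync} in the case of one process, and the idea of using two
colors and pumping the blocks of one along cycles on which the other changes.
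Faymonville and Zimmermann~\cite{FZ} carried that method over to a stronger
logic. Semi-decidability alone also follows by running the assume-guarantee
model checker of~\cite{KPV} on all candidate implementations, but this again
rests on the characterization by pumpable paths and on a dedicated algorithm
for finding them.

For a single formula, a bound linear in the size of the system is known to
suffice~\cite{AELP}, which Tentrup, Weinert, and
Zimmermann~\cite[Lemma~5]{TWZ} exploit in bounded synthesis. Our
Theorem~\ref{thm:cutoff} is an analogue for two alternately quantified bounds;
we know of no earlier statement of it. Fijalkow et al.~\cite{FMMV} proved that
non-distributed assume-guarantee synthesis for PROMPT-LTL is
\textsc{2ExpTime}-complete. We do not use their result.

\section{Prompt LTL}

Let $\AP$ be a finite set of propositions. PROMPT-LTL has the syntax
\[
 \varphi ::= a \mid \neg a \mid \varphi\wedge\varphi \mid \varphi\vee\varphi
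 \mid \X\varphi \mid \varphi\U\varphi \mid \varphi\R\varphi \mid \Fp\varphi
 \qquad (a\in\AP).
\]
A formula is evaluated at a position $i$ of a word $w\in(2^{\AP})^\omega$ under
a bound $k\in\mathbb{N}$. The formula $\Fp\theta$ holds at $i$ if $\theta$
holds somewhere in $[i,i+k]$, and the other operators have their usual meaning.
We write $(w,k)\models\varphi$ if $\varphi$ holds at position~$0$. All
operators are monotone in their arguments, so increasing $k$ preserves
satisfaction.

LTL is the fragment without $\Fp$. It is closed under negation, and from each
of its formulas one can compute a nondeterministic B\"uchi automaton accepting
exactly its models~\cite{VW}. Replacing every $\Fp\theta$ in $\varphi$ by
$\bigvee_{j=0}^{k}\X^j\theta$, from the inside out, gives an LTL formula
$\varphi^{\le k}$ that holds on $w$ if, and only if, $(w,k)\models\varphi$.

\paragraph{The Alternating Color Technique.}
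An \emph{$r$-coloring} of $w$ assigns a truth value to a fresh proposition $r$
at each position. Its \emph{$r$-blocks} are the maximal intervals on which $r$
is constant. The LTL formula $\rel_r(\varphi)$ arises from $\varphi$ by
replacing every $\Fp\theta$, from the inside out, by
\begin{equation}\label{eq:rel}
 \bigl(r\to(r\U(\neg r\U\theta))\bigr)\wedge
 \bigl(\neg r\to(\neg r\U(r\U\theta))\bigr).
\end{equation}
We put $c_r(\varphi)=\rel_r(\varphi)\wedge\G\F r\wedge\G\F\neg r$.

\begin{lemma}[\cite{KPV}]\label{lem:color}
Let $k\ge1$, and let $w'$ be an $r$-coloring of $w$ whose blocks are all finite.
\begin{enumerate}
\item[(a)] If all blocks have length at least $k$, then $(w,k)\models\varphi$
  implies $w'\models\rel_r(\varphi)$.
\item[(b)] If all blocks have length at most $k$, then
  $w'\models\rel_r(\varphi)$ implies $(w,2k)\models\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
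Let $d(i)$ be the second position strictly after $i$ at which a block begins.
Formula~\eqref{eq:rel} holds at $i$ exactly if $\theta$ holds somewhere in
$[i,d(i)]$. This interval contains $[i,i+k]$ in case~(a) and is contained in
$[i,i+2k]$ in case~(b). Since all operators are monotone, both implications
follow by induction on $\varphi$, for all positions simultaneously.
\end{proof}

\section{Synchronous Distributed Synthesis}

\paragraph{Distributed Systems.}
A \emph{transition system} is a finite directed graph with an initial state
whose edges are labeled by letters of $2^{\AP}$. Its \emph{traces} are the
label sequences of the infinite paths from the initial state.

An \emph{architecture} $\arch$ consists of an environment process $\penv$ and a
finite set $P^-$ of system processes. Each process $p$ has inputs
$I_p\subseteq\AP$ and outputs $O_p\subseteq\AP$. The environment has no inputs,
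and every proposition is an output of exactly one process.

An \emph{implementation} of $p\in P^-$ is a finite-state strategy, given by a
finite set $X_p$ of states, an initial state, a transition function
$\Delta_p\colon X_p\times2^{I_p}\to X_p$, and an output function
$o_p\colon X_p\to2^{O_p}$. Its \emph{size} is $|X_p|$. The \emph{distributed
product} of implementations of all system processes is the transition system on
$X=\prod_{p\in P^-}X_p$ that starts in the tuple of initial states and has an
edge $x\xrightarrow{\sigma}x'$ exactly if
\begin{equation}\label{eq:edge}
 o_p(x_p)=\sigma\cap O_p \quad\text{and}\quad
 \Delta_p(x_p,\sigma\cap I_p)=x'_p \qquad\text{for all } p\in P^-.
\end{equation}

\paragraph{Distributed Realizability.}
A formula $\varphi$ is \emph{realizable} in $\arch$ if there are
implementations and a bound $k$ such that $(w,k)\models\varphi$ for all
traces~$w$ of their distributed product.

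Let $\arch[p,r]$ be $\arch$ with the fresh proposition $r$ added to the outputs
of $p$ and read by nobody. Here, $p$ is either a system process of $\arch$ or a
new system process with no inputs and no other outputs. The second choice gives
Theorem~1 of~\cite{JTZ}.

\begin{theorem}\label{thm:sync}
For every such $p$, a PROMPT-LTL formula $\varphi$ is realizable in $\arch$ if,
and only if, $c_r(\varphi)$ is realizable in $\arch[p,r]$, in both cases by
finite-state implementations.
\end{theorem}
\begin{proof}
Suppose $\varphi$ is realized with bound $k$, where we may assume $k\ge1$. Let
$p$ additionally count modulo $2k$ and flip $r$ every $k$ steps. By
Lemma~\ref{lem:color}(a), this realizes $c_r(\varphi)$.

Conversely, suppose $c_r(\varphi)$ is realized by a distributed product with
$m$ states. A block of length greater than $m$ in a trace would yield a
reachable cycle on which $r$ is constant. Repeating that cycle forever would
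give a trace violating $\G\F r\wedge\G\F\neg r$. So all blocks have length at
most $m$. Now drop the output $r$, and drop $p$ if it is new. As nobody reads
$r$, this just erases $r$ from the traces. By Lemma~\ref{lem:color}(b), the
result realizes $\varphi$ with bound $2m$.
\end{proof}

For the question of decidability, we discard system processes without outputs,
which do not affect the traces. The \emph{communication graph} of $\arch$ has an
edge from $q$ to $p$, labeled $O_q\cap I_p$, whenever this set is nonempty.
Finkbeiner and Schewe~\cite{FS05} showed that LTL realizability for $\arch$ is
decidable if, and only if, this labeled graph has no \emph{information
fork}.\footnote{A fork consists of distinct system processes $p,p'$ and a set
$P'\ni\penv$ of other processes with two properties. First, all of $P'$ is
reachable from $\penv$ inside $P'$ along edges that each carry a proposition
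outside $I_p\cup I_{p'}$. Second, some edge from $P'$ to $p$ carries a
proposition outside $I_{p'}$, and some edge from $P'$ to $p'$ carries one
outside $I_p$.}

\begin{corollary}\label{cor:sync}
Let every system process of $\arch$ have an output. Then PROMPT-LTL
realizability for $\arch$ is decidable if, and only if, $\arch$ has no
information fork.
\end{corollary}
\begin{proof}
Undecidability is inherited from LTL. For decidability, apply
Theorem~\ref{thm:sync} with any $p\in P^-$, which leaves the communication
graph unchanged. (If $P^-$ is empty, take a new $p$; one process forms no
fork.)
\end{proof}

\section{Asynchronous Distributed Synthesis}

In an \emph{asynchronous architecture} $\arch^*$, each system process $p$ reads
an additional output $\sched_p$ of the environment and moves only when it is
set. That is, implementations must obey
\begin{equation}\label{eq:sched}
 \Delta_p(y,\tau)=y \qquad\text{whenever } \sched_p\notin\tau .
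\end{equation}
Since the environment can stall a process, prompt guarantees call for prompt
assumptions, such as $\bigwedge_p\G\Fp\sched_p$. An \emph{assume-guarantee
specification} is therefore a pair $\spec$ of arbitrary PROMPT-LTL formulas.

A \emph{$(k,l)$-counterexample} in a transition system $\sys$ is a trace $w$
with $(w,k)\models\varphi$ and $(w,l)\not\models\psi$. It remains one if $k$ is
increased or $l$ is decreased. The system \emph{satisfies} $\spec$ if for every
$k$ there is an $l$ such that it has no $(k,l)$-counterexample. The
specification is \emph{realizable} in $\arch^*$ if the distributed product of
some implementations satisfies it.

We eliminate both quantifiers in Section~\ref{sec:cutoff} and derive the
semi-algorithm in Section~\ref{sec:semi}.

\subsection{A Cutoff for Assume-Guarantee Specifications}\label{sec:cutoff}

Fix $\spec$ and a size bound $b\ge1$. With two fresh propositions $r$ and $s$,
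let $\mathcal{N}$ be a B\"uchi automaton for the LTL formula
\[
 \chi=\rel_r(\varphi)\wedge\neg\rel_s(\psi).
\]
Let $Q$ be its set of states, and put $n=b\,|Q|$.

\begin{lemma}\label{lem:rescale}
Let $\sys$ have at most $b$ states. If $\sys$ has a $(k,4nk)$-counterexample
for some $k\ge1$, then it has a $(4n,l)$-counterexample for every $l$.
\end{lemma}
\begin{proof}
We may assume $l\ge1$. The product of $\sys$ and $\mathcal{N}$ has an edge
$(x,q)\xrightarrow{\sigma}(x',q')$ whenever $x\xrightarrow{\sigma\cap\AP}x'$ in
$\sys$ and $q\xrightarrow{\sigma}q'$ in $\mathcal{N}$. It has at most $n$
vertices. Call a vertex accepting if its state of $\mathcal{N}$ is, and call a
path accepting if it starts in the initial vertex and visits accepting vertices
infinitely often. The labels of accepting paths are exactly the traces of
$\sys$, colored by $r$ and $s$, that satisfy $\chi$.

\emph{Color.}
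Color the given counterexample so that all $r$-blocks have length $k$ and all
$s$-blocks have length $2nk$. Then $\rel_r(\varphi)$ holds by
Lemma~\ref{lem:color}(a), and $\rel_s(\psi)$ fails by
Lemma~\ref{lem:color}(b). Hence the colored word labels an accepting path. Cut
this path into \emph{segments}, one for each $r$-block. Both colors are constant
on a segment, every $s$-block consists of $2n$ segments, and infinitely many
segments contain an accepting vertex.

\emph{Shrink.}
Suppose a segment has more than $2n$ edges. Its first $n$ edges contain a
cycle, so do its last $n$ edges, and these two parts share no position. We can
thus delete one of the two cycles while keeping a visit to an accepting vertex,
if the segment has one. By repeating this, we bring every segment to a length
between $1$ and $2n$ without changing its endpoints or colors. The path is
still accepting.

\emph{Pump.}
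In each $s$-block, consider the $n+1$ vertices reached after $0,2,4,\dots,2n$
segments. Two of them coincide, so a positive even number of consecutive
segments forms a cycle. Traverse this cycle $l$ times instead of once. The path
is still accepting, and now every $s$-block is finite and has length at
least~$l$. As each cycle has an even number of segments, $r$ still flips from
one segment to the next. So every $r$-block has length at most $2n$.

The final path is labeled by a coloring of a trace $w$ of $\sys$, and this
coloring satisfies $\chi$. Lemma~\ref{lem:color}(b) gives
$(w,4n)\models\varphi$, and Lemma~\ref{lem:color}(a) gives
$(w,l)\not\models\psi$.
\end{proof}

\begin{theorem}\label{thm:cutoff}
A transition system $\sys$ with at most $b$ states satisfies $\spec$ if, and
only if, all its traces satisfy the LTL formula
\[
 \Theta_b \;=\; \varphi^{\le 4n}\to\psi^{\le 16n^2}.
\]
\end{theorem}
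\begin{proof}
The traces violating $\Theta_b$ are the $(4n,16n^2)$-counterexamples. If there
is one, then Lemma~\ref{lem:rescale} with $k=4n$ shows that $\sys$ violates
$\spec$. Conversely, if $\sys$ violates $\spec$, then for some $k\ge1$ it has a
$(k,l)$-counterexample for every $l$, in particular for $l=4nk$. By
Lemma~\ref{lem:rescale}, it has a $(4n,16n^2)$-counterexample.
\end{proof}

\subsection{A Semi-Algorithm for Assume-Guarantee Realizability}\label{sec:semi}

What remains is ordinary bounded synthesis. We recall the encoding of
Finkbeiner and Schewe, with its proof, to make the paper self-contained. A
\emph{constraint system} is a quantifier-free formula over $(\mathbb{N},<)$
with additional Boolean variables. Satisfiability of such formulas is
decidable.

\begin{proposition}[cf.~\cite{FS13}]\label{prop:bs}
Given $\arch^*$, positive sizes $(b_p)_{p\in P^-}$, and a B\"uchi automaton
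$\mathcal{B}$ over $2^{\AP}$, one can compute a constraint system that is
satisfiable if, and only if, there are implementations of these sizes whose
distributed product has no trace accepted by $\mathcal{B}$. Such
implementations can be read off any solution.
\end{proposition}
\begin{proof}
Take $X_p=\{1,\dots,b_p\}$ with initial state $1$, and encode the finite tables
$\Delta_p$ and $o_p$ by Boolean variables, subject to~\eqref{eq:sched}. For each
pair $v=(x,q)$ of a state $x\in X$ and a state $q$ of $\mathcal{B}$, introduce a
Boolean variable $\reach_v$ and a number variable $\rank_v$. Require $\reach_v$
for the initial pair. For all $v=(x,q)$, $v'=(x',q')$, and $\sigma$ with
$q\xrightarrow{\sigma}q'$ in $\mathcal{B}$, require
\[
 \bigl(\reach_v\wedge x\xrightarrow{\sigma}x'\bigr)\;\to\;
 \bigl(\reach_{v'}\wedge\rank_v\le\rank_{v'}\bigr),
\]
where $x\xrightarrow{\sigma}x'$ abbreviates~\eqref{eq:edge} and the inequality
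is strict if $q'$ is accepting.

In a solution, the rank never decreases along a path from the initial pair, and
it increases on entering an accepting pair. There are finitely many pairs, so
no trace is accepted. Conversely, if no trace is accepted, then no path from
the initial pair visits the same accepting pair twice. We obtain a solution by
letting $\reach_v$ express reachability and, for reachable $v$, letting
$\rank_v$ be the largest number of accepting pairs on a path from the initial
pair to $v$.
\end{proof}

We arrive at Theorem~2 and Corollary~3 of~\cite{JTZ}.

\begin{theorem}\label{thm:async}
Given an assume-guarantee specification $\spec$, an asynchronous architecture
$\arch^*$, and positive sizes $(b_p)_{p\in P^-}$, one can compute a constraint
system that is satisfiable if, and only if, there are implementations of these
sizes whose distributed product satisfies $\spec$. Such implementations can be
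read off any solution.
\end{theorem}
\begin{proof}
The distributed product has $b=\prod_{p\in P^-}b_p$ states. By
Theorem~\ref{thm:cutoff}, it suffices to apply Proposition~\ref{prop:bs} to a
B\"uchi automaton for $\neg\Theta_b$.
\end{proof}

Trying all families of sizes in turn yields the semi-algorithm.

\begin{corollary}
Realizability of PROMPT-LTL assume-guarantee specifications by finite-state
implementations in asynchronous architectures is semi-decidable.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:async} says nothing about the size of the constraint system,
and a generic translation of $\neg\Theta_b$ is wasteful. However, the proof of
Lemma~\ref{lem:rescale} also supplies a small automaton. Let $\mathcal{B}$
guess the two colors, simulate $\mathcal{N}$, require infinitely many flips of
$r$, and check with a counter that every $s$-block consists of exactly $2n$
$r$-blocks. Let $\sys$ have at most $b$ states. If $\sys$ violates $\spec$, the
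coloring step shows that $\mathcal{B}$ accepts one of its traces. If
$\mathcal{B}$ accepts a trace, then shrinking and pumping, which do not use the
initial lengths of the segments, show that $\sys$ violates $\spec$. So
$\mathcal{B}$ can replace the automaton for $\neg\Theta_b$. It has
$O(b\,|Q|^2)$ states. Like the automaton of~\cite{JTZ}, it is thus linear in
$b$ and quadratic in the automaton for the two-colored formula.
\end{remark}

\section{Conclusion}

We have reproved the two theorems of Jacobs, Tentrup, and Zimmermann on
finite-state distributed synthesis from PROMPT-LTL. In the synchronous case,
the reduction to LTL can keep the communication graph. In the asynchronous
case, a single counterexample with a large enough ratio between its two bounds
can be rescaled to refute every bound on the guarantee, under a fixed bound on
the assumption. Once the size of the system is limited, assume-guarantee
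synthesis is therefore an instance of LTL synthesis in the same architecture
and with the same size limits.

\end{document}
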